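# The cost of ignoring edge directions in overlapping multi-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed networks are often symmetrized before they are analyzed. In the multi-layer mixed membership stochastic co-block model, each node has a sending and a receiving membership, and symmetrizing appears to merge the two beyond repair. We ask how much is actually lost. First, the expectations of three generic undirected layers determine both membership matrices and all directed edge probabilities, up to reversing every edge. With three or more communities, two layers are not enough in general. Second, we find the minimax cost of symmetrizing. For $n$ nodes, $L$ sufficiently diverse layers and sparsity $\rho$, the optimal Hamming error with directions has order $(nL\rho)^{-1/2}$. In sparse networks, erasing the directions multiplies it by $(1+L/n)^{1/4}$. If the two opposite edges of a node pair may be arbitrarily dependent, the factor is $(1+L/n+\rho L)^{1/4}$, in dense networks as well. The factor disappears when the two patterns are well separated. One estimator, which runs in polynomial time for a fixed number of communities, attains all the undirected rates without logarithmic loss.

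## 1. Introduction

A multi-layer directed network records several kinds of one-way relations among the same nodes, such as exports of different products between countries. A node then has two community patterns, one as a sender and one as a receiver [2]. Qing [1] allows both patterns to overlap in the multi-layer mixed membership stochastic co-block model (multi-layer MM-ScBM). His method estimates the first pattern from outgoing edges and the second from incoming edges.

In practice, directions are often discarded [3] or never observed [12]. The failure of existing methods to use them is a main motivation of [1], and Wilinski et al. [4] ask more broadly how neglected information of this kind affects community detection. Without directions, outgoing and incoming edges cannot be told apart, so one might expect to recover only a blend of the two patterns. To our knowledge, the loss has not been quantified for this model.

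This article shows that both patterns survive and measures the loss. Our contributions are the following.

(1) We prove that three generic undirected layers identify the directed model up to a global reversal, and that the number three is sharp for $K\ge3$ communities.

(2) We construct an estimator of both membership matrices from undirected layers. It allows the two patterns to be equal, close or far apart.

(3) We prove matching lower bounds, which give the rates in Table 1. In particular, in sparse networks directions do not improve the minimax rate until the layers outnumber the nodes.

**Table 1.** Order of the minimax Hamming error under the assumptions of Section 5, where $\varepsilon=(nL\rho)^{-1/2}$.

| Directions observed? | Setting | Rate |
|---|---|---|
| Yes | Independent edges | $\varepsilon$ |
| No | Independent edges, $\rho\min(n,L)=O(1)$ | $\varepsilon(1+L/n)^{1/4}$ |
| No | Free reciprocity | $\varepsilon(1+L/n+\rho L)^{1/4}$ |
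| No | Either model, separated patterns | $\varepsilon$ |

Section 2 reviews related work and Section 3 sets up the problem. Section 4 gives the methods, Section 5 gives the rates, and Section 6 concludes. All proofs are in Appendix A.

*Notation.* We write $[q]=\{1,\dots,q\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for a basis vector, and $|x|$ for the Euclidean norm. For a matrix $M$, the symbols $M'$, $\mathrm{col}\,M$, $P_M$ and $\sigma_k(M)$ denote its transpose, its column space, the orthogonal projector onto that space, and its $k$-th singular value. The norms $\|M\|$, $\|M\|_F$, $\|M\|_1$ and $\|M\|_{2\to\infty}$ are the spectral, Frobenius, entrywise $l_1$ and largest row norms. Unless stated otherwise, constants in $\lesssim$, $O$ and $O_P$ depend only on $K$ and the constant $c_0$ of Section 5. Limits are taken as $n\to\infty$.

## 2. Related work

### 2.1. Spectral-based methods

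Lei and Lin [5] introduced the debiased sum of squared adjacency matrices, and [6] extended it to directed layers. For undirected layers with a common subspace, Xie [7] removes the remaining bias and proves entrywise bounds. Agterberg [8] obtains minimax optimal subspace estimates under sub-Gaussian Wigner noise.

After symmetrization, the common subspace is the sum of the sending and receiving subspaces. The undirected methods estimate this sum but do not split it. They also need a lower bound on the smallest signal eigenvalue, which fails when the two patterns are close.

### 2.2. Overlapping community detection

Memberships are usually recovered from a simplex in the eigenvector matrix [1, 9]. Jin and Ke [10] prove a single-layer minimax lower bound. Park and Arroyo [11] study identifiability and estimation of mixed memberships in heterogeneous multi-layer networks.

### 2.3. Connections to previous work

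The closest question we know is that of Rozenas, Minhas and Ahlquist [12], who infer directed preferences from an undirected network with a Bayesian probit model. They use covariates and do not derive error rates.

Our identification step finds the common isotropic subspaces of several quadratic forms. The same algebraic problem underlies the Kipnis–Shamir attack on oil and vinegar signatures [13]. Our subspace step combines the debiasing of [5] with one regularized power step in the spirit of [14]. The $(L/n)^{1/4}$ factor has the same origin as the fourth-root rate for poorly separated two-component Gaussian mixtures [15]. The main new tool is Lemma 1, which recovers a pair of subspaces stably even when they nearly coincide.

## 3. Model framework: multi-layer MM-ScBM without directions

We address three questions.

- **Question 1:** Do undirected layers determine the two patterns, and how many layers are needed?
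- **Question 2:** How can the patterns be estimated from noisy undirected layers?
- **Question 3:** How much larger is the best possible error than it is with directions?

Fix $K\ge2$. A *membership matrix* is a nonnegative $n\times K$ matrix whose rows sum to one and include each $e_k'$ at least once. Nodes with such rows are *pure*.

**Definition 1.** Let $\Pi_r,\Pi_c$ be membership matrices, $B_l\in[0,1]^{K\times K}$ for $l\in[L]$, and $\rho\in(0,1]$. Set
$$\Omega_l=\rho\Pi_rB_l\Pi_c',\qquad A_l(i,j)\sim\mathrm{Bernoulli}(\Omega_l(i,j)),\quad i,j\in[n].$$
The pairs $(A_l(i,j),A_l(j,i))$ are independent over $l$ and $i\le j$. We observe only
$$W_l=A_l+A_l',\qquad\text{whose expectation is}\qquad G_l=\Omega_l+\Omega_l'.$$
Under *independent edges*, all entries of the $A_l$ are independent, as in [1]. Under *free reciprocity*, the two entries of each off-diagonal pair may have any joint law with the given marginals.

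Thus $W_l$ is the network with its arrowheads erased. Free reciprocity contains independent edges as a special case.

The *reversal* $(\Pi_r,\Pi_c,B_l)\mapsto(\Pi_c,\Pi_r,B_l')$ cannot be detected from the $W_l$. We use the Hamming error of [1],
$$\mathrm{Ham}=\frac1n\max\Big\{\min_{\mathcal P}\|\hat\Pi_r\mathcal P-\Pi_r\|_1,\ \min_{\mathcal P}\|\hat\Pi_c\mathcal P-\Pi_c\|_1\Big\},$$
where $\mathcal P$ ranges over permutation matrices. We write $\mathrm{Ham}^\circ$ for its minimum over the two orderings of $\hat\Pi_r,\hat\Pi_c$.

## 4. Methodology

For matrices $X,Y$ of the same size, put
$$\mathcal G_{X,Y}(C)=XCY'+YC'X'.$$

### 4.1. Oracle case

Suppose that $G_1,\dots,G_L$ are known, and fix $K$ and $\rho$. Call the parameters *determined* if all parameters with the same $G_l$ agree with them up to relabeling of communities and reversal. Both $\mathrm{col}\,\Pi_r$ and $\mathrm{col}\,\Pi_c$ contain $\mathbf 1$, so the largest possible rank of $[\Pi_r,\Pi_c]$ is $2K-1$.

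**Theorem 1.**

(a) *Let $\mathrm{rank}[\Pi_r,\Pi_c]=2K-1$. If $L\ge3$ or $K=2$, the parameters are determined for Lebesgue-almost all $B_1,\dots,B_L$.*

(b) *Let $K\ge3$, $L\le2$ and $n\ge2K-1$. Among the parameters with $\Pi_r([K],:)=\Pi_c([K],:)=I$, there is a nonempty open set on which $\mathrm{rank}[\Pi_r,\Pi_c]=2K-1$ and the parameters are not determined.*

The proof of (a) yields the following ideal algorithm.

- *Centering step.* Let $P_\perp=I-\mathbf 1\mathbf 1'/n$, and let $Z$ be an orthonormal basis of $\mathrm{col}(P_\perp G_1P_\perp)$. Set $N_l=Z'G_lZ$.
- *Splitting step.* Find a nonzero solution of the linear system $JN_l+N_lJ'=0$, $l\in[L]$, and scale it so that $J^2=I$.
- *Membership reconstruction step.* The two spaces $\mathrm{col}[\mathbf 1,Z(I\pm J)]$ are $\mathrm{col}\,\Pi_r$ and $\mathrm{col}\,\Pi_c$. Apply the vertex hunting of [1] to each, and then solve linearly for the $B_l$.

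### 4.2. Real case

The splitting step becomes ill-conditioned as the two patterns approach each other. To cover that case, we match second moments across layers.

Let $C$ be a random $K\times K$ matrix with $\mathbb E[\mathrm{vec}(C)\mathrm{vec}(C)']=\Gamma$, and define
$$\mathcal M(X,Y,\Gamma)=\mathbb E\big[\mathrm{vec}(\mathcal G_{X,Y}(C))\,\mathrm{vec}(\mathcal G_{X,Y}(C))'\big].$$
Let $\Theta$ consist of the triples $(X,Y,\Gamma)$ such that $X,Y\in\mathbb R^{2K\times K}$ have orthonormal columns and the eigenvalues of $\Gamma$ lie in $[c_0^3/8,c_0^{-3}]$.

**Lemma 1.** *Let $(X,Y,\Gamma)$ and $(\tilde X,\tilde Y,\tilde\Gamma)$ in $\Theta$ satisfy $\|\mathcal M(X,Y,\Gamma)-\mathcal M(\tilde X,\tilde Y,\tilde\Gamma)\|_F\le\tau$, where $0<\tau\le1$. After possibly exchanging $\tilde X$ and $\tilde Y$,*
$$\|P_X-P_{\tilde X}\|+\|P_Y-P_{\tilde Y}\|\lesssim\min\Big\{\sqrt\tau,\ \frac{\tau}{\|P_X-P_Y\|}\Big\}.$$

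For a dyad $d=\{i,j\}$ with $i\le j$, let $F_d=e_ie_j'+e_je_i'$. Write $W_l=\sum_dw_{ld}F_d$, so that $w_{ld}$ counts the edges on $d$. Divide the layers into three groups according to $l$ modulo 3, and let $\mathrm{avg}_g$ denote the average over group $g$. Define
$$S_g(Z)=\mathrm{avg}_g\sum_{d\ne f}w_{ld}w_{lf}F_dZZ'F_f .$$
This is $\mathrm{avg}_gW_lZZ'W_l$ with the products of a dyad with itself removed. The choice $Z=I$ gives a debiased sum of squares. Below, "top" eigenvectors are those of the algebraically largest eigenvalues.

**Algorithm 1. Co-clustering of Undirected Layers by Moments (CULM).** The inputs are the $W_l$, $K$ and $c_0$.

1. Take the top $2K$ eigenvectors of $S_1(I)$. Set to zero every row whose squared norm exceeds $200K/(c_0n)$, and call the result $Z_0$.
2. Let $\hat Z$ be the top $2K$ eigenvectors of $S_2(Z_0)$.
3. With $\phi_d=\mathrm{vec}(\hat Z'F_d\hat Z)$, set $\hat M=\mathrm{avg}_3\sum_{d\ne f}w_{ld}w_{lf}\phi_d\phi_f'$.
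4. Find $(\hat X,\hat Y,\hat\Gamma)\in\Theta$ minimizing $\|\hat M/\mathrm{tr}\hat M-\mathcal M(X,Y,\Gamma)\|_F$ to within $n^{-2}$. Set $\hat U=\hat Z\hat X$ and $\hat V=\hat Z\hat Y$.
5. Minimize $\|\Pi-\hat U\hat U(\mathcal I,:)^{-1}\|_F$ over $K$-tuples $\mathcal I$ of nodes with $\hat U(\mathcal I,:)$ invertible, and over membership matrices $\Pi$ with at least $c_0n$ pure nodes per community. Return the minimizing $\Pi$ as $\hat\Pi_r$. Obtain $\hat\Pi_c$ from $\hat V$ in the same way.

Step 4 can be done on a grid in a space whose dimension depends only on $K$. For each $\mathcal I$, Step 5 is a minimum-cost assignment of nodes to pure and unrestricted slots. The running time is therefore polynomial for fixed $K$, although the exponent is large.

## 5. Main results

Fix a constant $c_0\in(0,1)$, and recall that $\varepsilon=(nL\rho)^{-1/2}$.

**Assumption 1.** $\rho^2n^2L\gg\log^2n$, $\ \rho n^2\ge\log^4n$, and $\rho L\le n^2$.

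The first requirement is the signal condition of [7], and it agrees with that of [1] up to a logarithm. The second lets a layer have far fewer edges than nodes.

**Assumption 2.** For each group $g$ and every $M\in\mathbb R^{K\times K}$, we have $\mathrm{avg}_g\langle B_l,M\rangle^2\ge c_0\|M\|_F^2$.

This diversity assumption requires $L\ge3K^2$ and is stronger than Assumption 2 of [1]. The latter allows all $B_l$ to be equal, which leads back to Theorem 1(b). The simulations of [1] draw the entries of $B_l$ uniformly from $[0,1]$. For independent draws of this kind, our assumption holds with probability tending to one as $L\to\infty$, for any $c_0<1/12$.

**Condition 1.** Every row and column community has at least $c_0n$ pure nodes.

We call the two patterns *separated* if $\sigma_{2K-1}([\Pi_r,\Pi_c])\ge c_0\sqrt n$.

**Theorem 2.** *The following bounds hold uniformly under Assumptions 1 and 2 and Condition 1.*

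(a) *Under free reciprocity, CULM satisfies*
$$\mathrm{Ham}^\circ=O_P\big(\varepsilon(1+L/n+\rho L)^{1/4}\big).$$

(b) *If the patterns are also separated, CULM satisfies $\mathrm{Ham}^\circ=O_P(\varepsilon)$.*

(c) *If edges are independent and the $A_l$ are observed, a variant of CULM satisfies $\mathrm{Ham}=O_P(\varepsilon)$.*

**Theorem 3.** *Let Assumption 1 hold, let $L\ge3K^2$, and let $c_0$ be small enough in terms of $K$. There is $c>0$ such that, for large $n$, every estimator satisfies*
$$\sup\mathbb P(\mathrm{Ham}^\circ\ge c\,r)\ge1/4 .$$
*The supremum is over the models satisfying Assumption 2 and Condition 1, and $r$ is as follows.*

(a) *$r=\varepsilon$ under independent edges, even if the $A_l$ are observed and the patterns are separated.*

(b) *$r=\varepsilon(1+L/n)^{1/4}$ under independent edges, if only the $W_l$ are observed.*

(c) *$r=\varepsilon(1+L/n+\rho L)^{1/4}$ under free reciprocity, if only the $W_l$ are observed.*

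If $\rho\min(n,L)=O(1)$, then $\rho L\lesssim1+L/n$. Hence the two theorems establish every row of Table 1. For example, take $\rho=1/n$ and $\log^2n\ll L\le n^3$. With directions, the minimax error is of order $L^{-1/2}$. Without them, it is $L^{-1/2}$ up to $L=n$ and $(nL)^{-1/4}$ afterwards.

Both extra terms arise when the patterns are close. The term $L/n$ appears because we do not know which way each layer points. The term $\rho L$ appears because doubling $\Pi_r-\Pi_c$ while halving $B_l-B_l'$ changes $G_l$ only at second order.

For separated patterns, three noisy layers already suffice.

**Proposition 1.** *Let $L=3$, and fix $B_1,B_2,B_3$ outside a Lebesgue-null set. Assume Condition 1, separated patterns and $n\rho\ge\log^4n$. Under free reciprocity, a least-squares version of the ideal algorithm satisfies $\mathrm{Ham}^\circ=O_P((n\rho)^{-1/2})$, with constants depending also on the $B_l$.*

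**Remark 1.** Our results concern average error. The per-node bound stated in [1] is $o(\varepsilon)$ when $n\rho\gg\log n$ and $\rho L\ll n$. By Theorem 3(a), it cannot hold in that range. Its proof in [1] is restricted to a sparse regime.

## 6. Conclusion

Sending and receiving memberships can be recovered from a multi-layer network whose directions have been erased. Three generic layers identify them, and with diverse layers the minimax cost is an explicit fourth root. The article is theoretical and reports no experiments.

One regime remains open. Under independent edges with $\rho\min(n,L)\to\infty$, double edges carry information about $\Omega_l(i,j)\Omega_l(j,i)$ that CULM does not use. There we only show that the cost lies between $(1+L/n)^{1/4}$ and $(1+L/n+\rho L)^{1/4}$. It would also be useful to treat data in which double edges are merged, and to find faster versions of Steps 4 and 5.

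## Appendix A. Proofs of theoretical results

### A.1. Proof of Theorem 1

Let $k=K-1$, $\Lambda=[I_k,-\mathbf 1]$, $X=\Pi_r(:,[k])$ and $Y=\Pi_c(:,[k])$. Then $\Pi_r=\mathbf 1e_K'+X\Lambda$ and $\Pi_c=\mathbf 1e_K'+Y\Lambda$, so
$$G_l/\rho=\mathcal G_{X,Y}(\bar B_l)+\mathbf 1u_l'+u_l\mathbf 1', \tag{1}$$
where
$$\bar B_l=\Lambda B_l\Lambda',\qquad u_l=B_l(K,K)\mathbf 1+X\Lambda B_le_K+Y\Lambda B_l'e_K.$$
Under the rank condition, $[\mathbf 1,X,Y]$ has full column rank. The map $B_l\mapsto(\bar B_l,u_l)$ is then a linear bijection from $\mathbb R^{K\times K}$ onto $\mathbb R^{k\times k}\times\mathrm{col}[\mathbf 1,X,Y]$.

**Part (a).** For almost all $B_1$, the matrix $\bar B_1$ is invertible. Put $D_l=\bar B_l\bar B_1^{-1}$. When $L\ge3$, almost all parameters also have the following two properties:

- $D_2=\Psi D\Psi^{-1}$, where $D$ is diagonal with distinct complex entries;
- $\Psi^{-1}D_3\Psi$ has no zero entry.

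In the basis $P_\perp[X,Y\bar B_1']$, the matrix $P_\perp G_lP_\perp/\rho$ is represented by
$$M_l=\begin{pmatrix}0&D_l\\D_l'&0\end{pmatrix}.$$
Suppose that $JM_l+M_lJ'=0$ for all $l$, and split $J$ into $k\times k$ blocks. Since $D_1=I$, the blocks $J_{12}$ and $J_{21}$ are skew-symmetric, and $J_{22}=-J_{11}'$. If $k=1$, this already makes $J$ a multiple of $\mathrm{diag}(I,-I)$. In general, the other equations read
$$J_{12}D_l'=D_lJ_{12},\qquad J_{21}D_l=D_l'J_{21},\qquad J_{11}D_l=D_lJ_{11}.$$
By the case $l=2$, the matrices $\Psi^{-1}J_{12}(\Psi')^{-1}$, $\Psi'J_{21}\Psi$ and $\Psi^{-1}J_{11}\Psi$ commute with $D$, so they are diagonal. The first two are skew-symmetric and therefore vanish. The third commutes with $\Psi^{-1}D_3\Psi$ and is therefore scalar. So again $J$ is a multiple of $\mathrm{diag}(I,-I)$.

Now take other parameters, marked by tildes, with the same $G_l$. The matrix $P_\perp G_1P_\perp$ has rank $2k$, so $P_\perp[\tilde X,\tilde Y]$ is another basis of its column space. The involution equal to $1$ on $\mathrm{col}\,P_\perp\tilde X$ and to $-1$ on $\mathrm{col}\,P_\perp\tilde Y$ solves the same system. It must be $\pm\mathrm{diag}(I,-I)$. After a possible reversal, $\mathrm{col}\,\tilde\Pi_r=\mathrm{col}\,\Pi_r$ and $\mathrm{col}\,\tilde\Pi_c=\mathrm{col}\,\Pi_c$.

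Write $\tilde\Pi_r=\Pi_rM$. The pure nodes show that $M$ and $M^{-1}$ are both stochastic, so $M$ is a permutation matrix. The same holds for $\Pi_c$. After relabeling, $\Pi_r(B_l-\tilde B_l)\Pi_c'$ is skew-symmetric. Its columns therefore lie in $\mathrm{col}\,\Pi_r\cap\mathrm{col}\,\Pi_c=\mathbb R\mathbf 1$. A skew-symmetric matrix of rank at most one is zero, so $B_l=\tilde B_l$.

**Part (b).** It suffices to treat $L=2$. We first choose a base point. Let the last $n-K$ rows of $\Pi_r$ and $\Pi_c$ be close to $\mathbf 1'/K$, with $\mathrm{rank}(\Pi_r-\Pi_c)=k$. Then $\mathrm{rank}[\Pi_r,\Pi_c]=2K-1$. Let
$$4B_1=\mathbf 1\mathbf 1'+\mathrm{diag}(1,\dots,1,0),\qquad 4B_2=\mathbf 1\mathbf 1'+\mathrm{diag}(1/k,2/k,\dots,1,0).$$

Near this point, $D_2=\Psi D\Psi^{-1}$ with $D$ real and diagonal, and with $\Psi$ continuous and equal to $I$ at the base point. Put $X_1=X\Psi$ and $Y_1=4Y\bar B_1'(\Psi')^{-1}$. Then
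$$4\mathcal G_{X,Y}(\bar B_1)=\mathcal G_{X_1,Y_1}(I),\qquad 4\mathcal G_{X,Y}(\bar B_2)=\mathcal G_{X_1,Y_1}(D).$$
Exchange the first columns of $X_1$ and $Y_1$ to obtain $X_2$ and $Y_2$. Because $I$ and $D$ are diagonal, neither right-hand side changes.

Let $\tilde\Pi_r$ and $\tilde\Pi_c$ be the bases of $\mathrm{col}[\mathbf 1,X_2]$ and $\mathrm{col}[\mathbf 1,Y_2]$ whose first $K$ rows form $I$. They exist near the base point, and their rows sum to one. By (1), there are unique real matrices $\tilde B_l$ that together with them reproduce $G_l$.

At the base point, $\tilde B_l=B_l$ and the last $n-K$ rows of $\tilde\Pi_r,\tilde\Pi_c$ are close to $\mathbf 1'/K$. By continuity, the new parameters are admissible in a neighborhood. Since $k\ge2$, the space $\mathrm{col}\,\tilde\Pi_r$ contains a column of $X_1$ and a column of $Y_1$. It is thus neither $\mathrm{col}\,\Pi_r$ nor $\mathrm{col}\,\Pi_c$. ∎

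### A.2. Proof of Lemma 1

We use the following fact. For polynomials $p,q$ of bounded degree on a fixed product of unit balls,
$$\sup|p|\cdot\sup|q|\lesssim\sup|pq|. \tag{2}$$
It follows by compactness, since a product of nonzero polynomials is nonzero.

**Step 1: coordinates.** For a uniformly random orthogonal matrix $O$, the top $K\times K$ block of $OX$ is almost surely invertible, and its law does not depend on $X$. By a union bound, some $O$ gives all four matrices $X,Y,\tilde X,\tilde Y$ top blocks with smallest singular value $\gtrsim1$.

Apply this $O$ and absorb the top blocks into $C$ and $\tilde C$. Then apply a common bounded shear, which subtracts the same matrix from all four lower blocks. We may thus assume
$$X=\binom I{R+T},\quad Y=\binom I{R-T},\quad \tilde X=\binom I{\tilde T},\quad \tilde Y=\binom I{-\tilde T},$$
with $R,T,\tilde T$ bounded. These operations change $\tau$ and the eigenvalue bounds by constant factors. The original distances between projectors are comparable to the distances between lower blocks. It suffices to prove
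$$\|R\|+\min_\pm\|T\pm\tilde T\|\lesssim\min\{\sqrt\tau,\tau/\|T\|\}. \tag{3}$$

**Step 2: regression on the top block.** Let $C_\pm=C\pm C'$. The upper left, lower left and lower right blocks of $\mathcal G_{X,Y}(C)$ are
$$C_+,\qquad RC_++TC_-,\qquad RC_+R'-TC_+T'+TC_-R'-RC_-T'.$$
Write $C_-=\nu(C_+)+N$, where $\nu(C_+)$ is the least-squares linear regression of $C_-$ on $C_+$, without intercept. The linear map $\nu$ is bounded and takes skew-symmetric values. The second moment of $N$ is a Schur complement, so it is $\gtrsim I$ on skew-symmetric matrices. Define $\tilde\nu$ and $\tilde N$ in the same way.

The second moments of $C_+$ and $\tilde C_+$ are well conditioned on symmetric matrices. Hence the regression coefficients of the lower blocks on the top block agree in the two models up to $O(\tau)$. For every symmetric $\Sigma$ with $\|\Sigma\|\le1$, this gives
$$R\Sigma+T\nu(\Sigma)=\tilde T\tilde\nu(\Sigma)+O(\tau), \tag{4}$$
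$$R\Sigma R'-T\Sigma T'+T\nu(\Sigma)R'-R\nu(\Sigma)T'=-\tilde T\Sigma\tilde T'+O(\tau). \tag{5}$$
For the same reason, the second moments of the residuals $TN$ and $\tilde T\tilde N$ agree up to $O(\tau)$.

**Step 3: the bound on $R$.** Fix a unit vector $a$. Choose orthonormal vectors $x,y$ such that $\tilde T'a\in\mathbb Rx$ and $T'a=t_1x+t_2y$. Every skew-symmetric matrix $Q$ then satisfies
$$a'\tilde TQx=0,\qquad a'TQx=t_2\,y'Qx,\qquad a'TQy=-t_1\,y'Qx .$$
Since $a'\tilde T\tilde Nx=0$, the agreement of residual moments gives
$$\mathbb E(a'TNx)^2=O(\tau),\qquad \mathbb E[(a'TNx)(a'TNy)]=O(\tau).$$
As $\mathbb E(y'Nx)^2\gtrsim1$, we obtain $t_2^2+|t_1t_2|\lesssim\tau$.

Multiplying (4) by $a'$ and $x$ gives $|a'R\Sigma x|\lesssim|t_2|+\tau$. A reflection $\Sigma$ can send $x$ to any unit vector, so $|R'a|\lesssim|t_2|+\tau$. Therefore
$$|R'a|^2+|R'a|\,|T'a|\lesssim\tau\qquad\text{for every unit vector }a.$$
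Applying (2) to $|R'a|^2$ and $|T'a|^2$ yields $\|R\|^2+\|R\|\|T\|\lesssim\tau$.

**Step 4: the bound on $T$.** Every term of (5) containing $R$ is now $O(\tau)$. Taking $\Sigma=xx'$ for an arbitrary unit vector $x$ gives $(a'Tx)^2-(a'\tilde Tx)^2=O(\tau)$. By (2),
$$\|T-\tilde T\|\,\|T+\tilde T\|\lesssim\tau .$$
The larger factor is at least $\|T\|$, and (3) follows. ∎

### A.3. Proof of Theorem 2

Let $U=\Pi_r(\Pi_r'\Pi_r)^{-1/2}$ and $V=\Pi_c(\Pi_c'\Pi_c)^{-1/2}$. By Condition 1, both Gram matrices have eigenvalues in $[c_0n,n]$. Hence the rows of $U$ and $V$ have norm at most $(c_0n)^{-1/2}$. Write $\Omega_l=n\rho UC_lV'$. Then, using Assumption 2,
$$G_l=n\rho\,\mathcal G_{U,V}(C_l),\qquad \|C_l\|_F\le1,\qquad \mathrm{avg}_g\,\mathrm{vec}(C_l)\mathrm{vec}(C_l)'\succeq c_0^3I. \tag{6}$$

Put $p_{ld}=\mathbb Ew_{ld}\le2\rho$, $\xi_{ld}=w_{ld}-p_{ld}$ and $E_l=W_l-G_l$. The $\xi_{ld}$ are independent, with $|\xi_{ld}|\le2$ and variance at most $4\rho$. Direct calculation shows that
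$$\sum_dF_dMF_d\preceq4\,\mathrm{tr}(M)I\ \ \text{for }M\succeq0,\qquad \sum_d\langle M,F_d\rangle^2\le4\|M\|_F^2\ \ \text{for all }M. \tag{7}$$
Assumption 1 gives $L\le n^4$ for large $n$, and $nL\rho\gg\log n$. Chernoff's bound then gives
$$\mathbb E\max_i\mathrm{avg}_g\sum_jW_l(i,j)\lesssim n\rho,\qquad \mathbb E\max_{i,l}\sum_jW_l(i,j)\lesssim n\rho+\log n. \tag{8}$$

We use three published inequalities. The first is decoupling [16, Theorem 8.11]. For independent centered variables $\xi_i$, an independent copy $\tilde\xi$ and fixed matrices $M_{ij}$,
$$\mathbb E\Big\|\sum_{i\ne j}\xi_i\xi_jM_{ij}\Big\|\le4\,\mathbb E\Big\|\sum_{i,j}\xi_i\tilde\xi_jM_{ij}\Big\|.$$
For the other two, let $\mathcal X$ be a sum of independent centered matrices, each of norm at most $b$, whose two dimensions add up to $m$. Suppose that $\|\mathbb E\mathcal X\mathcal X'\|$ and $\|\mathbb E\mathcal X'\mathcal X\|$ are at most $s^2$, and that $\mathbb E\langle M,\mathcal X\rangle^2\le v^2\|M\|_F^2$ for all $M$. Then
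$$\mathbb E\|\mathcal X\|\lesssim s\sqrt{\log m}+b\log m, \tag{9}$$
$$\mathbb E\|\mathcal X\|\lesssim s+\sqrt{vs}\,\log^{3/4}m+b^{1/3}s^{2/3}\log^{2/3}m+b\log m. \tag{10}$$
Inequality (9) is [17, Theorem 6.1.1]. Inequality (10) follows from the sharp matrix concentration theorem of [18, Section 2.3.2], applied to the symmetric dilation. Its right side is $O(s)$ whenever
$$\log m\lesssim\log n,\qquad v\lesssim s/\sqrt n,\qquad b\lesssim s/\log^2n. \tag{11}$$

We first prove two lemmas.

**Lemma 2.** *Let $Z$ be deterministic, with $\|Z\|\le1$ and $\sigma_K(Z'U),\sigma_K(Z'V)\ge0.8$. Let $\hat Z$ be the top $2K$ eigenvectors of $S_g(Z)$, and set $\eta=\|(I-P_{\hat Z})[U,V]\|$.*

(i) *If $Z=I$, then $\eta=o_P(1)$.*

(ii) *If $Z$ has $2K$ columns and $\|Z\|_{2\to\infty}^2\lesssim1/n$, then $\eta=O_P(\varepsilon(1+L/n)^{1/4}+1/n)$.*

(iii) *If, in case (ii), the nonzero eigenvalues of $P_U+P_V$ are $\gtrsim1$, then $\eta=O_P(\varepsilon)$.*

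*Proof.* Put $H=ZZ'$ and $h=\|Z\|^2_{2\to\infty}$. Expanding $w=p+\xi$ gives
$$S_g(Z)=\mathrm{avg}_g\,(G_lHG_l+E_lHG_l+G_lHE_l+Q_l-\Delta_l),$$
where
$$Q_l=\sum_{d\ne f}\xi_{ld}\xi_{lf}F_dHF_f,\qquad \Delta_l=\sum_dp_{ld}(2w_{ld}-p_{ld})F_dHF_d .$$

*The signal.* Let $\bar S=(n\rho)^{-2}\mathrm{avg}_gG_lHG_l$. For a vector $a$, put $\alpha=U'a$ and $\beta=V'a$. By (6),
$$\begin{aligned}c_0^{-3}a'\bar Sa&\ge\sum_{j,k}|Z'(\beta_kUe_j+\alpha_jVe_k)|^2\\&=\|Z'U\|_F^2|\beta|^2+\|Z'V\|_F^2|\alpha|^2+2\alpha'U'HV\beta\\&\ge(0.64K-1)(|\alpha|^2+|\beta|^2).\end{aligned}$$
Since $K\ge2$, we have $\bar S\succeq c(P_U+P_V)$ for a constant $c>0$. The range of $\bar S$ is $\mathrm{col}[U,V]$.

*The linear terms.* We have $(n\rho)^{-2}\mathrm{avg}_gE_lHG_l=R[U,V]'$, where
$$R=(n\rho)^{-1}\mathrm{avg}_gE_lH[VC_l',UC_l].$$
By independence and (7), $\mathbb E\|R\|_F^2\lesssim\varepsilon^2$.

*The removed terms.* For $d=\{i,j\}$ we have $0\preceq F_dHF_d\preceq2h(e_ie_i'+e_je_j')$. Also $|p_{ld}(2w_{ld}-p_{ld})|\le4\rho(w_{ld}+p_{ld})$. Hence (8) gives
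$$(n\rho)^{-2}\,\mathbb E\|\mathrm{avg}_g\Delta_l\|\lesssim h/n.$$

*The quadratic terms.* Sums over $l$ now run over group $g$. By decoupling, $\mathbb E\|\sum_lQ_l\|\le4\mathbb E\|\mathcal X\|$, where $\mathcal X=\sum_lE_lH\tilde E_l$ and $\tilde E$ is an independent copy of $E$. Let $\Xi$ be the horizontal concatenation of the matrices $\tilde E_lZ$. Since $H^2\preceq H$, we have $\sum_l\tilde E_lH^2\tilde E_l\preceq\Xi\Xi'$. Conditionally on $\tilde E$, (7) shows that $\mathcal X=\sum_{l,d}\xi_{ld}F_dH\tilde E_l$ admits, up to constants, the parameters
$$s=\sqrt{n\rho}\,\|\Xi\|,\qquad v=\sqrt\rho\,\|\Xi\|,\qquad b=\max_l\|H\tilde E_l\|_{2\to\infty}\le\sqrt h\,\|\Xi\|.$$
Likewise, $\Xi$ itself admits
$$s=\sqrt{\rho(n+L\,\mathrm{tr}H)},\qquad v=\sqrt\rho,\qquad b=\sqrt h .$$

In case (ii), both triples satisfy (11), because $n^2\rho\ge\log^4n$. Two applications of (10) give $\mathbb E\|\mathcal X\|\lesssim\rho\sqrt{n(n+L)}$.

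In case (i), (9) gives $\mathbb E\|\Xi\|\lesssim\sqrt{nL\rho\log n}$. Since $E_l(i,j)^2\le2(W_l+G_l)(i,j)$, (8) gives $\mathbb E\max_l\|\tilde E_l\|_{2\to\infty}\lesssim\sqrt{n\rho+\log n}$. A second application of (9) yields
$$\mathbb E\|\mathcal X\|\lesssim\big(n\rho\sqrt L+\sqrt{n\rho+\log n}\big)\log n=o(n^2\rho^2L).$$

Let $q=(n\rho)^{-2}\|\mathrm{avg}_g(Q_l-\Delta_l)\|$. We have shown that $\mathbb Eq=o(1)$ in case (i), and that in case (ii)
$$\mathbb Eq\lesssim\varepsilon^2\sqrt{1+L/n}+n^{-2}. \tag{12}$$

*The eigenspace.* Let $S=(n\rho)^{-2}S_g(Z)$. On unit vectors orthogonal to $[U,V]$, the quadratic form of $S$ is at most $q$. By the Courant–Fischer theorem, the $(2K+1)$-th largest eigenvalue of $S$ is at most $q$. For a unit vector $a\perp\hat Z$ and $t=|[U,V]'a|$, it follows that
$$q\ge a'Sa\ge ct^2-2\|R\|t-q .$$
Thus $\eta\lesssim\|R\|+\sqrt q$, which proves (i) and (ii).

For (iii), Weyl's inequality gives $|Sa|\le\|S-\bar S\|$ for such $a$. Hence $|\bar Sa|\lesssim\|R\|+q$. The nonzero eigenvalues of $\bar S$ are now $\gtrsim1$, so $\eta\lesssim\|R\|+q$. By Assumption 1, the right side of (12) is $O(\varepsilon)$. ∎

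**Lemma 3.** *If $\hat U$ has $K$ orthonormal columns and $\|P_{\hat U}-P_U\|\le\gamma$, then Step 5 gives $\min_{\mathcal P}\|\hat\Pi_r\mathcal P-\Pi_r\|_1\lesssim n\gamma$.*

*Proof.* We may assume that $\gamma$ is below a small constant. The matrix $\Pi^*=P_{\hat U}\Pi_r$ satisfies $\|\Pi^*-\Pi_r\|_F\le\gamma\sqrt n$. By Condition 1, each community has a pure node whose row error is $O(\gamma)$. For a tuple $\mathcal I$ of such nodes, $\Pi^*(\mathcal I,:)=I+O(\gamma)$. Hence
$$\hat U\hat U(\mathcal I,:)^{-1}=\Pi^*\Pi^*(\mathcal I,:)^{-1}$$
is within $O(\gamma\sqrt n)$ of $\Pi_r$ in Frobenius norm. The minimum in Step 5 is therefore $O(\gamma\sqrt n)$. Projecting $\hat\Pi_r$ onto $\mathrm{col}\,U$ gives a matrix $M$ with $\|\hat\Pi_r-\Pi_rM\|_F\lesssim\gamma\sqrt n$.

Averaging over the pure nodes of $\Pi_r$ shows that each row of $M$ is within $O(\gamma)$ of the simplex. So we may take $M$ to be stochastic. Averaging over the pure nodes of $\hat\Pi_r$ shows that each $e_k'$ is within $O(\gamma)$ of a convex combination of the rows of $M$. Each column of $M$ thus has an entry at least $1-O(\gamma)$, and these entries lie in different rows. Hence $M$ is within $O(\gamma)$ of a permutation matrix. The bound $\|\cdot\|_1\le\sqrt{nK}\|\cdot\|_F$ completes the proof. ∎

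**Part (a).** By Lemma 2(i), with probability tending to one, the eigenvector matrix $Z$ in Step 1 satisfies $\sigma_K(Z'U),\sigma_K(Z'V)\ge0.9$. At most $c_0n/100$ of its rows are set to zero. A unit vector in $\mathrm{col}\,U$ or $\mathrm{col}\,V$ has norm at most $0.1$ on those rows. So $Z_0$ meets the hypotheses of Lemma 2(ii). Conditioning on the first group, we find that the output of Step 2 satisfies
$$\eta=O_P\big(\varepsilon(1+L/n)^{1/4}+1/n\big)=o_P(1).$$

Now condition on the first two groups, with $\eta$ small. Let $X=\hat Z'U(U'P_{\hat Z}U)^{-1/2}$, and define $Y$ from $V$ in the same way. Then $\|P_{\hat ZX}-P_U\|\le\eta$ and $\|P_{\hat ZY}-P_V\|\le\eta$. Put $\mu_l=\mathrm{vec}(\hat Z'G_l\hat Z)$. By (6),
$$M:=(n\rho)^{-2}\mathrm{avg}_3\,\mu_l\mu_l'=\mathcal M(X,Y,\Gamma)$$
for some $\Gamma$ with eigenvalues in $[c_0^3/2,1]$. We have $|\mu_l|\le2n\rho$ and $\|\mathcal G_{X,Y}(e_je_k')\|_F^2\ge2$, so $c_0^3\le\mathrm{tr}M\le4$. Thus $(X,Y,\Gamma/\mathrm{tr}M)\in\Theta$.

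The $l$-th summand of $\hat M$, minus $\mu_l\mu_l'$, equals
$$-\sum_dp_{ld}^2\phi_d\phi_d'+\sum_d\xi_{ld}\big(\phi_d\mu_l'+\mu_l\phi_d'-2p_{ld}\phi_d\phi_d'\big)+\sum_{d\ne f}\xi_{ld}\xi_{lf}\phi_d\phi_f' .$$
By (7), $\sum_d|\phi_d|^2\lesssim1$, so the first term is $O(\rho^2)$. The other two terms are centered, with mean squared Frobenius norms $O(n^2\rho^3)$ and $O(\rho^2)$. Set $\tau=(n^2L\rho)^{-1/2}$. Independence of the layers and Assumption 1 give
$$\mathbb E\|(n\rho)^{-2}\hat M-M\|_F\lesssim\frac1{n^2}+\tau+\frac1{n^2\rho\sqrt L}\lesssim\tau .$$

The triple found in Step 4 therefore has a moment matrix within $O_P(\tau)$ of $M/\mathrm{tr}M$. By Lemma 1, after a possible exchange,
$$\|P_{\hat U}-P_U\|+\|P_{\hat V}-P_V\|\le2\eta+O_P\big(\min\{\sqrt\tau,\ \tau/\|P_X-P_Y\|\}\big). \tag{13}$$
Finally, $1/n\le\sqrt\tau=\varepsilon(\rho L)^{1/4}$. Lemma 3 now proves (a).

**Part (b).** Separation gives $\sigma_{2K-1}([U,V])\ge c_0$, so Lemma 2(iii) applies and $\eta=O_P(\varepsilon)$. Since $[U,P_UV]$ has rank $K<2K-1$, it also gives $\|(I-P_U)V\|\ge c_0$. Hence $\|P_X-P_Y\|\ge c_0-2\eta$, and (13) is $O_P(\varepsilon+\tau)=O_P(\varepsilon)$. Apply Lemma 3.

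**Part (c).** Apply Steps 1–4, with the same truncation level, to the undirected layers
$$\begin{pmatrix}0&A_l\\A_l'&0\end{pmatrix}$$
on $2n$ nodes. Their dyads are independent, and (6) holds with $\binom U0$ and $\binom 0V$ in place of $U$ and $V$. These two matrices are orthogonal to each other, so the argument for (b) estimates both column spaces to within $O_P(\varepsilon)$. Each estimate lies close to one coordinate block, which identifies it as sending or receiving. Delete the rows of the other block, orthonormalize, and apply Step 5 and Lemma 3. ∎

### A.4. Proof of Theorem 3

**The construction.** Within each group, let $(B_l^+,B_l^-)$ cycle through the following $K^2$ pairs:
$$\Big(\tfrac14\mathbf 1\mathbf 1'+\tfrac1{32}(e_je_k'+e_ke_j'),\ 0\Big)\ \ (j\le k),\qquad \Big(\tfrac14\mathbf 1\mathbf 1',\ \tfrac1{32}(e_je_k'-e_ke_j')\Big)\ \ (j<k).$$
Set $B_l=B_l^++\zeta_lB_l^-$, where $1/2\le|\zeta_l|\le1$. All entries lie in $[3/16,5/16]$.

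Suppose that $M$ is orthogonal to every $B_l$ in one cycle. The symmetric layers give $8\,\mathbf 1'M\mathbf 1+M(j,k)+M(k,j)=0$ for all $j,k$. Summing shows that $\mathbf 1'M\mathbf 1=0$, so $M$ is skew-symmetric. The other layers then give $M=0$. At least half of each group lies in full cycles. By compactness, Assumption 2 holds for all permitted $\zeta$ once $c_0$ is small enough.

Let $\Pi$ have $m=\lfloor n/2\rfloor$ rows equal to $\mathbf 1'/K$, with the other rows pure and spread evenly over the communities. For $\omega\in\{\pm1\}^m$, extended by zeros on the pure nodes, put
$$D_\omega=\omega(e_1-e_2)',\qquad \Pi_r=\Pi+sD_\omega,\qquad \Pi_c=\Pi-sD_\omega .$$
All values of $s$ used below tend to zero, so these are membership matrices satisfying Condition 1. Expanding gives
$$\frac{G_l}{2\rho}=\Pi B_l^+\Pi'-s^2D_\omega B_l^+D_\omega'+s\zeta_l\big(D_\omega B_l^-\Pi'-\Pi B_l^-D_\omega'\big). \tag{14}$$

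By Hoeffding's inequality and a union bound, there are $e^{c_1n}$ sign vectors whose pairwise inner products are at most $m/2$ in absolute value. Here $c_1>0$ is an absolute constant. The corresponding membership pairs are $\gtrsim s$ apart in the pseudometric $\mathrm{Ham}^\circ$. Indeed, reversal replaces $\omega$ by $-\omega$, and a nontrivial relabeling costs $\gtrsim1$ on the pure nodes.

Fano's inequality therefore gives an error $\gtrsim s$ with probability at least $1/4$, provided that all the laws have Kullback–Leibler divergence at most $c_1n/2$ from one reference law. We use the law at $s=0$.

**Part (a).** Take $\zeta_l=1$. Each edge probability changes by $O(\rho s)$, so the divergence of the directed data is $O(n^2L\rho s^2)$. We may take $s$ to be a small multiple of $\varepsilon$.

To obtain separated patterns, spread the pure nodes evenly over all $K^2$ pairs of row and column labels instead. Their rows alone give $\sigma_{2K-1}([\Pi_r,\Pi_c])\gtrsim\sqrt n$. Reversal now costs $\gtrsim1$, and the divergence bound is unchanged.

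**Part (b).** Return to the original construction and draw the $\zeta_l$ as independent uniform signs. Averaging over $\zeta$ can only lower the maximal risk. Fix $\omega$ and one layer.

Replacing $(s,\zeta)$ by $(-s,-\zeta)$ transposes $\Omega_l$. Hence the law of $w_{ld}$ under $(s,\zeta)$ equals its law under $(s\zeta,1)$.

Under $(x,1)$, the likelihood ratio of one directed edge relative to $x=0$ is
$$1+(\Omega^x-\Omega^0)\frac{A-\Omega^0}{\Omega^0(1-\Omega^0)},$$
where $\Omega^x$ is the probability of that edge. This is a quadratic polynomial in $x$. Under the reference law, its nonconstant coefficients have mean zero and second moments $O(\rho)$. These properties of the coefficients persist when we multiply the ratios of two independent edges and then condition on $w_{ld}$. Separating even and odd powers of $x=s\zeta$, we can write the likelihood ratio of $w_{ld}$ as
$$1+u_d+\zeta v_d,\qquad \mathbb Eu_d=\mathbb Ev_d=0,\quad \mathbb Eu_d^2\lesssim\rho s^4,\quad \mathbb Ev_d^2\lesssim\rho s^2 .$$

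Put $\alpha=\sum_d\mathbb Eu_d^2$, $\beta=\sum_d\mathbb Eu_dv_d$ and $\gamma=\sum_d\mathbb Ev_d^2$, so that $\beta^2\le\alpha\gamma$. With $\tilde\zeta$ an independent sign, the mixture law of the layer satisfies
$$\begin{aligned}1+\chi^2&=\mathbb E_{\zeta,\tilde\zeta}\prod_d\mathbb E\big[(1+u_d+\zeta v_d)(1+u_d+\tilde\zeta v_d)\big]\\&\le\mathbb E_{\zeta,\tilde\zeta}\,e^{\alpha+(\zeta+\tilde\zeta)\beta+\zeta\tilde\zeta\gamma}\le e^\alpha\cosh(2\beta)\cosh\gamma .\end{aligned}$$
Its divergence is at most $\alpha+2\alpha\gamma+\gamma^2/2\lesssim n^4\rho^2s^4$, because $n^2\rho\ge1$. The total divergence is thus $O(Ln^4\rho^2s^4)$. We may take $s$ to be a small multiple of
$$(n^3\rho^2L)^{-1/4}=\varepsilon(L/n)^{1/4}.$$
Together with (a), this proves (b).

**Part (c).** Couple opposite edges so that they never both occur. This is possible because every entry of $G_l$ is at most $5/8$. Each $w_{ld}$ is then Bernoulli with mean in $[3\rho/16,5\rho/8]$.

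Fix $\omega$, and compare the parameters $(s,\zeta_l\equiv1)$ and $(2s,\zeta_l\equiv1/2)$. Their memberships are $\gtrsim s$ apart. By (14), their matrices $G_l$ differ entrywise by $O(\rho s^2)$, so the divergence is $O(n^2L\rho s^4)$. Le Cam's two-point bound applies when $s$ is a small multiple of
$$(n^2L\rho)^{-1/4}=\varepsilon(\rho L)^{1/4}.$$
Together with (b), this proves (c). ∎

### A.5. Proof of Proposition 1

Use the notation and the genericity conditions of A.1. Let $Z$ consist of the $2k$ eigenvectors of $P_\perp W_1P_\perp$ with the largest absolute eigenvalues, and put $\hat N_l=Z'W_lZ$. Let $\hat J$ minimize $\sum_l\|J\hat N_l+\hat N_lJ'\|_F^2$ over $\|J\|_F=1$, and rescale it so that $\mathrm{tr}\hat J^2=2k$. For each sign, take the leading $k$ left singular vectors of $Z(I\pm\hat J)$, adjoin $\mathbf 1/\sqrt n$, and apply Step 5.

By separation, $\Upsilon=n^{-1/2}P_\perp[X,Y\bar B_1']$ has singular values of order one. Moreover, $P_\perp G_lP_\perp=n\rho\Upsilon M_l\Upsilon'$. Inequality (10), with $s\asymp\sqrt{n\rho}$, $v\asymp\sqrt\rho$ and $b\asymp1$, gives $\|E_l\|/(n\rho)=O_P(\varepsilon)$. The Davis–Kahan theorem then gives $\|P_Z-P_\Upsilon\|=O_P(\varepsilon)$. So $\Phi=Z'\Upsilon$ has singular values of order one, and
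$$\hat N_l/(n\rho)=\Phi M_l\Phi'+O_P(\varepsilon).$$

By A.1, the noiseless linear system has a one-dimensional kernel, spanned by $J_*=\Phi\,\mathrm{diag}(I,-I)\Phi^{-1}$. Its other singular values are $\gtrsim1$, since the $M_l$ are fixed and $\Phi$ is well conditioned. Hence $\hat J=\pm J_*+O_P(\varepsilon)$.

The matrices $(I\pm J_*)/2$ are projections onto $\mathrm{col}(Z'X)$ and $\mathrm{col}(Z'Y)$, so their nonzero singular values are at least one. Both $\mathrm{col}\,\Pi_r$ and $\mathrm{col}\,\Pi_c$ are therefore estimated to within $O_P(\varepsilon)$, up to their order. Lemma 3 completes the proof. ∎

## References

[1] H. Qing, Discovering overlapping communities in multi-layer directed networks, arXiv:2407.16152 (2024).

[2] K. Rohe, T. Qin, B. Yu, Co-clustering directed graphs to discover asymmetries and directional communities, Proc. Natl. Acad. Sci. 113 (2016).

[3] F. D. Malliaros, M. Vazirgiannis, Clustering and community detection in directed networks: a survey, Phys. Rep. 533 (2013).

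[4] M. Wilinski, P. Mazzarisi, D. Tantari, F. Lillo, Detectability of macroscopic structures in directed asymmetric stochastic block model, arXiv:1811.04209 (2018).

[5] J. Lei, K. Z. Lin, Bias-adjusted spectral clustering in multi-layer stochastic block models, J. Amer. Statist. Assoc. 118 (2023).

[6] W. Su, X. Guo, X. Chang, Y. Yang, Spectral co-clustering in multi-layer directed networks, Comput. Statist. Data Anal. 198 (2024).

[7] F. Xie, Bias-corrected joint spectral embedding for multilayer networks with invariant subspace: entrywise eigenvector perturbation and inference, arXiv:2406.07849 (2024).

[8] J. Agterberg, Statistically and computationally optimal estimation and inference of common subspaces, arXiv:2606.06483 (2026).

[9] X. Mao, P. Sarkar, D. Chakrabarti, Estimating mixed memberships with sharp eigenvector deviations, J. Amer. Statist. Assoc. 116 (2021).

[10] J. Jin, Z. T. Ke, A sharp lower bound for mixed-membership estimation, arXiv:1709.05603 (2017).

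[11] T. Park, J. Arroyo, Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks, arXiv:2611.17545 (2026).

[12] A. Rozenas, S. Minhas, J. Ahlquist, Modeling asymmetric relationships from symmetric networks, Political Analysis 27 (2019), arXiv:1711.03838.

[13] A. Kipnis, A. Shamir, Cryptanalysis of the oil and vinegar signature scheme, CRYPTO (1998).

[14] B.-Y. Jing, T. Li, Z. Lyu, D. Xia, Community detection on mixture multilayer networks via regularized tensor decomposition, Ann. Statist. 49 (2021).

[15] Y. Wu, H. H. Zhou, Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations, Math. Stat. Learn. 4 (2021).

[16] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser (2013).

[17] J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).

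[18] T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34 (2024), arXiv:2201.05142.
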